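\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RE}{\mathfrak{Re}\,}
\newcommand{\IM}{\mathfrak{Im}\,}
\newcommand{\prf}{\emph{\textbf{Proof}:} }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Consensus by Network Design in Continuous-time Opinion Dynamics with Heterogeneous Logic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
opinion dynamics; belief systems; heterogeneous networks; invariant cones; lower Lyapunov exponent
\end{keyword}

\begin{abstract}
We study the two continuous-time models of \cite{ye} for opinions on logically interdependent topics, with no stubborn individuals and with logic matrices that vary over a given finite set. We ask whether some directed network, of any size, in which all of these matrices occur reaches a consensus. For Model 2 we give a necessary and sufficient condition for arbitrary logic matrices, and we determine the supremum of the achievable consensus rates. Once the common fixed vectors are factored out, only the irreducible blocks of the logic that preserve a common cone, in a rotating frame, matter. The best rate is minus their lower Lyapunov exponent. If there is no such block, every rate is achievable, however unstable the individuals are and however little they differ. De Bruijn graphs with equal weights approach the optimum. For Model 1 we give a necessary and sufficient condition when the weighted in-degrees are at most one and one type of individual has a convergent introspective process. Last, for two planar oscillatory logics that differ only in frequency, the best gain in decay rate over reciprocal networks of $n$ individuals is shown to have order $\log n$.
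\end{abstract}

\end{frontmatter}

\section{Introduction}
Models of opinion dynamics describe how individuals revise their views under the influence of others. In the averaging models of DeGroot and Abelson, surveyed in \cite{tutorial}, consensus depends only on connectivity, and in continuous time it can be made as fast as desired by strengthening the interactions.

Matters change when the topics are logically related. In \cite{parsegov,friedkin}, a logic matrix represents the belief system by which an individual makes his or her opinions consistent. Ye, Trinh, Lim, Anderson and Ahn \cite{ye} proposed two continuous-time versions, in which the logic matrix does (Model 1) or does not (Model 2) act on the opinions being exchanged. With one logic matrix, whose introspective process converges, they showed that both models reach a consensus for suitable edge weights. The consensus can be no faster than the introspective process itself. They left the case of heterogeneous logic matrices open, and asked whether heterogeneity can force disagreement.

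The closest result on this question is \cite{yehet}, which identifies the topics that reach a consensus in the discrete-time model. There the logic matrices have a common zero pattern, positive diagonals, and absolute row sums equal to one. Model 2 is also a general network of linear systems with diffusive coupling, and two mechanisms by which such coupling stabilises are well known. Strong coupling succeeds if a weighted average of the node matrices is Hurwitz \cite{kim,leeshim}. Unstable oscillators can also quench each other, which is called amplitude death. For two oscillators this requires half the frequency difference to exceed the growth rate \cite{aek}, and a smaller spread has been reported to suffice on unidirectional rings \cite{ryu}. Common cones are used in \cite{deleenheer} to show that coupling preserves stability. None of these results determines which families of individuals can be brought to a consensus by \emph{some} network, or how quickly.

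\subsection{Contributions of This Paper}
We fix a finite set of logic matrices, exclude stubbornness, and leave the size of the network, its weights and the placement of the individuals free.

The main result, Theorem~\ref{thm:m2}, concerns Model 2 and makes no assumption on the logic matrices. We factor out their common fixed vectors and split the rest into irreducible blocks. A block is called ordered if all introspective flows preserve one cone, in a frame rotating at an explicit frequency. The theorem states that a network can eliminate the other blocks at any rate. On the ordered blocks it can do exactly as well as a single individual who switches among the logic matrices according to the best fixed schedule. This yields a formula for the optimal consensus rate. It also shows that the only obstruction to consensus is an invariant closed convex set of the ordered part that excludes the origin. In the numerical example of \cite{ye}, no network has a rate above $0.85$. If some individuals apply the same logic at a slightly different speed, every rate becomes achievable.

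Theorem~\ref{thm:m1} gives the corresponding necessary and sufficient condition for Model 1. It assumes the degree bound $l_{ii}\le1$ of \cite[Assumption 3]{ye}, and that one introspective process converges. Theorem~\ref{thm:rec} treats two planar oscillatory logics that differ only in frequency. It shows that an undirected network can overcome any growth rate with any nonzero frequency difference, and it determines the best gain on reciprocal networks of size $n$ asymptotically, up to a factor of two.

Several ingredients come from earlier work. Lemma~\ref{lem:cone} is closely related to Protasov's criterion for a common invariant cone \cite{protasov}. The lower Lyapunov exponent of a positive switched system, and its concave certificates, are studied in \cite{glp}. Lemma~\ref{lem:time} uses the idea of the zero-time ideal from geometric control \cite{sj}. Markov chains are used to imitate deterministic switching in \cite{cms}, and the cutting rule in Lemma~\ref{lem:real} is the winnowing rule of \cite{swa}. Theorem~\ref{thm:rec} uses Gasymov's observation that potentials with one-sided Fourier series give triangular operators \cite{gasymov}; a logarithm of the same kind occurs for general matrices in \cite{kahan}.

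Section~\ref{sec:back} sets up the problem. Sections~\ref{sec:m1} and~\ref{sec:m2} treat Models 1 and 2. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Background and Formal Problem Statement}\label{sec:back}
We write $\jmath=\sqrt{-1}$, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The spectral radius is $\rho(\cdot)$, and $\alpha(\cdot)$ is the largest real part of an eigenvalue. A \emph{cone} always means a closed convex cone $K\ne\{0\}$ with $K\cap(-K)=\{0\}$, complex spaces being regarded as real spaces for this purpose. A set of complex matrices is \emph{irreducible} if it has no common invariant complex subspace other than $\{0\}$ and the whole space. A \emph{monoid} is a set of matrices that contains $I$ and is closed under products. We use three standard facts in finite dimensions.

\begin{theorem}\label{thm:facts}
\begin{enumerate}
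\item[(a)] A linear map that leaves a cone invariant has an eigenvector in that cone \cite[Ch.~1]{bp}.
\item[(b)] The complex span of an irreducible monoid is the full matrix algebra \cite[Ch.~1]{rr}.
\item[(c)] A real Lie algebra $\mathfrak g$ of linear maps that acts completely reducibly is the direct sum of its centre and $[\mathfrak g,\mathfrak g]$ \cite[Ch.~I, \S6]{bourbaki}.
\end{enumerate}
\end{theorem}

\subsection{Graph Theory}
A graph on $n$ individuals is given by weights $a_{ij}\ge0$, $i\ne j$. If $a_{ij}>0$, then $i$ \emph{listens} to $j$. The Laplacian $L$ has entries $l_{ij}=-a_{ij}$ and $l_{ii}=\sum_{j\ne i}a_{ij}$. If the graph is strongly connected, $n-1$ eigenvalues of $L$ have positive real part. The graph is \emph{undirected} if $a_{ij}=a_{ji}$, and \emph{reciprocal} if $\pi_ia_{ij}=\pi_ja_{ji}$ for some numbers $\pi_i>0$. A reciprocal Laplacian is diagonally similar to a symmetric matrix.

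A \emph{de Bruijn graph} with gain $\ell>0$ has as nodes the words of a fixed length $k$ over a finite alphabet $\Sigma$. Node $(y_1,\dots,y_k)$ listens to each node $(y_2,\dots,y_k,y)$, $y\in\Sigma$, with weight $\ell/|\Sigma|$; loops are ignored. This graph is strongly connected, and $L=\ell(I-W)$, where $W$ is doubly stochastic and all entries of $W^k$ equal $1/n$. Hence $n-1$ eigenvalues of $L$ equal $\ell$.

\subsection{Opinion Dynamics Model and Problem Statement}
Let $C_1,\dots,C_m\in\mathbb R^{d\times d}$ be logic matrices, and put $A_q=C_q-I$. A \emph{network} is a graph together with a type $\tau(i)\in\{1,\dots,m\}$ for each individual, such that every type occurs. Individual $i$ holds opinions $x_i\in\mathbb R^d$. We take the equations of \cite{ye} without stubbornness, and give each individual his or her own logic matrix.

\textit{Model 1:}
\begin{equation}
\dot x_i=\sum_j a_{ij}C_{\tau(i)}(x_j-x_i)+A_{\tau(i)}x_i.
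\end{equation}
\textit{Model 2:}
\begin{equation}
\dot x_i=\sum_j a_{ij}(x_j-x_i)+A_{\tau(i)}x_i.
\end{equation}
The equation $\dot x=A_qx$ is the introspective process of type $q$. A network \emph{reaches a consensus} if, for every initial condition, all $x_i(t)$ converge to a common limit $x^*$. It does so \emph{at rate} $\sigma>0$ if always $\|x_i(t)-x^*\|=O(e^{-\sigma t})$. Since the systems are linear and time-invariant, a consensus is always reached at some positive rate. Our problem is to determine from $C_1,\dots,C_m$ whether such a network exists and, for Model 2, which rates are possible.

\subsection{Interdependent Topics and Ordered Blocks}
Let $\mathcal F=\bigcap_q\ker A_q$ be the space of opinion vectors that every type finds consistent, and let $f=\dim\mathcal F$. We exclude the classical case $f=d$. There is a basis of $\mathbb C^d$, beginning with a basis of $\mathcal F$, in which
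\[
A_q=\begin{bmatrix}0&*\\0&\bar A_q\end{bmatrix},\quad
\bar A_q=\begin{bmatrix}A_q^{(1)}&&*\\&\ddots&\\0&&A_q^{(r)}\end{bmatrix},
\]
and each set $\{A_1^{(k)},\dots,A_m^{(k)}\}$ of $d_k\times d_k$ blocks is irreducible. Norms are taken in this basis. Put $\bar C_q=I+\bar A_q$. For any matrix $X$ of this triangular form, $X^{(k)}$ denotes its $k$th diagonal block. The map $X\mapsto X^{(k)}$ is linear and multiplicative, $\|X^{(k)}\|\le\|X\|$, and $\rho(X)=\max_k\rho(X^{(k)})$.

\begin{definition}
Let $\omega_k=\IM\tr A_1^{(k)}/d_k$. Block $k$ is \emph{1-ordered} if the matrices $C_q^{(k)}$ have a common invariant cone. It is \emph{2-ordered} if the matrices $\exp(t(A_q^{(k)}-\jmath\omega_kI))$, for all $q$ and $t\ge0$, have one. Set
\[
C_q^+=\bigoplus_{k\ \text{1-ordered}}C_q^{(k)},\qquad
A_q^+=\bigoplus_{k\ \text{2-ordered}}(A_q^{(k)}-\jmath\omega_kI).
\]
An empty direct sum acts on $\{0\}$, and has norm and spectral radius zero.
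\end{definition}

For a real block $\omega_k=0$, and a common cone is an ordering of opinion vectors that all types respect. The case of an orthant corresponds to the structural balance used in \cite{yehet}.

Modulo $\mathcal F$, the system matrices of the two models are
\begin{align*}
H_1&=\diag[\bar C_{\tau(i)}]\,((I-L)\otimes I)-I,\\
H_2&=\diag[\bar A_{\tau(i)}]-L\otimes I.
\end{align*}

\begin{lemma}\label{lem:red}
Let $H$ be $H_1$ or $H_2$, according to the model, and let $\sigma>0$. If the network reaches a consensus at rate $\sigma$, then $\|e^{tH}\|=O(e^{-\sigma t})$. Conversely, it does so if $\alpha(H)<-\sigma$ and $n-1$ eigenvalues of $L$ have real part greater than $\sigma$.
\end{lemma}
\prf The subspace $\mathcal F^n$ is invariant. The system matrix acts on it as $-L\otimes I_f$, and on the quotient as $H$. A common limit $x^*$ gives an equilibrium, so $x^*\in\mathcal F$ because every type occurs. This proves the first claim. Under the second hypothesis, zero is an eigenvalue of algebraic multiplicity $f$, with the $f$-dimensional space of eigenvectors $\mathbf 1_n\otimes\mathcal F$. All other eigenvalues have real part below $-\sigma$. \hfill$\square$

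The next two lemmas show that averaging can cancel an irreducible monoid exactly when it has no invariant cone.

\begin{lemma}\label{lem:cone}
If $\mathcal S$ is an irreducible monoid and $0\notin\conv\mathcal S$, then $\mathcal S$ has an invariant cone.
\end{lemma}
\prf Let $\mathcal B$ be the real span of $\mathcal S$, and let $\mathcal K$ be the closure of the set of nonnegative combinations of elements of $\mathcal S$. Both are closed under products. By separation, a nonzero linear functional on $\mathcal B$ is nonnegative on $\mathcal S$, so $\mathcal K\ne\mathcal B$. By Theorem~\ref{thm:facts}(b), $\mathcal B+\jmath\mathcal B$ is the full matrix algebra.

The subspace $\mathcal N=\mathcal K\cap(-\mathcal K)$ is a two-sided ideal of $\mathcal B$. If $\mathcal N\ne\{0\}$, then $\mathcal N+\jmath\mathcal N$ is a nonzero ideal of the full matrix algebra, so $I=X+\jmath Y$ with $X,Y\in\mathcal N$. Squaring $I-X=\jmath Y$ gives $I=2X-X^2-Y^2\in\mathcal N$. Then $\mathcal N=\mathcal B$, a contradiction. Thus $\mathcal K$ is a cone, and it has nonempty interior in $\mathcal B$.

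The discriminant of the characteristic polynomial cannot vanish on an open subset of $\mathcal B$, since it would then vanish on $\mathcal B+\jmath\mathcal B$. So some $M\in\mathcal K$ has only simple eigenvalues. Theorem~\ref{thm:facts}(a), applied to $X\mapsto MX$, gives a nonzero $P\in\mathcal K$ whose columns lie in one eigenspace of $M$. Hence $P=vu^*$ with $u,v\ne0$.

Let $\Phi\in\mathcal S$ and $z=u^*\Phi v$. Then $z^\nu P=(P\Phi)^\nu P\in\mathcal K$ for all $\nu\ge0$. If $z\notin[0,\infty)$, then $-1$ is a nonnegative combination of powers of $z$, and $-P\in\mathcal K$, which is impossible. Therefore $v$ belongs to
\[
K=\{x:\ u^*\Phi x\in[0,\infty)\text{ for all }\Phi\in\mathcal S\}.
\]
This set is closed, convex, and invariant under $\mathcal S$ and positive scaling. The set $K\cap(-K)$ is an invariant complex subspace orthogonal to $u$, so it is $\{0\}$. \hfill$\square$

\begin{lemma}\label{lem:pos}
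Let $\mathcal S$ be a monoid of block diagonal matrices. Suppose that the blocks in each position form an irreducible set with a common invariant cone. Then there is $c_0>0$ such that
\begin{equation}\label{eq:pos}
\Big\|\sum_cp_c\Phi_c\Big\|\ge c_0\sum_cp_c\|\Phi_c\|
\end{equation}
for all $p_c\ge0$ and $\Phi_c\in\mathcal S$. Moreover, $\mathcal S$ contains a matrix of spectral radius below one if and only if every nonempty closed convex set invariant under $\mathcal S$ contains the origin.
\end{lemma}
\prf The case of no blocks is trivial. Otherwise let $K$ be the direct sum of the cones. By irreducibility, its complex span is the whole space. Take a unit vector $v$ in the relative interior of $K$, and a real-linear functional $\psi$ of norm one that is positive on $K\setminus\{0\}$. Suppose $XK\subset K$ and $\psi(Xv)=0$. Then $Xv=0$. For $y\in K$ and small $\epsilon>0$ we get $\pm\epsilon Xy=X(v\pm\epsilon y)\in K$, so $X=0$. By compactness, $\psi(Xv)\ge c_0\|X\|$ whenever $XK\subset K$. Summing gives
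\[
\Big\|\sum_cp_c\Phi_cv\Big\|\ge c_0\sum_cp_c\|\Phi_c\|,
\]
which implies \eqref{eq:pos}.

If $\rho(\Phi)\ge1$ for all $\Phi\in\mathcal S$, the last inequality shows that the closed convex hull of $\mathcal Sv$, which is invariant, excludes the origin. If $\rho(\Phi)<1$ for some $\Phi$, then $\Phi^\nu x\to0$ for all $x$, so every nonempty closed invariant set contains the origin. \hfill$\square$

\section{Networks of Individuals with Model 1}\label{sec:m1}
The hypothesis on $A_1$ below holds whenever $C_1$ satisfies \cite[Assumption 1]{ye}.

\begin{theorem}\label{thm:m1}
Suppose that $e^{tA_1}$ converges as $t\to\infty$. For Model 1, the following are equivalent.
\begin{enumerate}
\item[(i)] Some network with $l_{ii}\le1$ for all $i$ reaches a consensus.
\item[(ii)] Some strongly connected network with $l_{ii}\le1$ for all $i$ reaches a consensus.
\item[(iii)] Some product of the $C_q^+$ has spectral radius below one.
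\item[(iv)] Every nonempty closed convex set invariant under all $C_q^+$ contains the origin.
\end{enumerate}
\end{theorem}
\prf Lemma~\ref{lem:pos} shows that (iii) and (iv) are equivalent, and (ii) implies (i). Let $\mathcal S$ be the monoid generated by the $\bar C_q$.

Assume (i). The matrix $I-L$ is row-stochastic, so every block row sum of $(H_1+I)^\nu$ lies in $\conv\mathcal S$. Since
\[
e^{tH_1}=e^{-t}\sum_{\nu\ge0}\frac{t^\nu}{\nu!}(H_1+I)^\nu,
\]
the block row sums of $e^{tH_1}$ lie in the closure of $\conv\mathcal S$. They tend to zero by Lemma~\ref{lem:red}. Applying \eqref{eq:pos} to the 1-ordered blocks, we find a product of the $C_q^+$ with norm below one. Thus (iii) holds.

Assume (iii), and let $\Phi\in\mathcal S$ be the corresponding product of the $\bar C_q$. For each block $k$ that is not 1-ordered, Lemma~\ref{lem:cone} gives $Z_k\in\conv\mathcal S$ with $Z_k^{(k)}=0$. Let $Z$ be the product of these matrices. Then $\rho(Z\Phi^\nu)<1$ for large $\nu$. Taking powers, we see that $\conv\mathcal S$ contains matrices of arbitrarily small norm. Put $\Pi=\lim_{t\to\infty}e^{t\bar A_1}$. After multiplying a small enough matrix by $\bar C_1\cdots\bar C_m$, we obtain
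\[
M=\sum_cp_c\Phi_c,\qquad\|\Pi M\Pi\|<1,
\]
where $p_c>0$, $\sum_cp_c=1$, and each product $\Phi_c$ involves every type.

Take one individual of type 1, called the hub. For each $\Phi_c=\bar C_{q_1}\cdots\bar C_{q_{\nu_c}}$, add a chain of individuals of types $q_1,\dots,q_{\nu_c}$. Each listens with weight one to the next, and the last listens with weight one to the hub. The hub listens to the first individual of chain $c$ with weight $\epsilon p_c$, where $0<\epsilon\le1$. This network is strongly connected and has $l_{ii}\le1$.

Suppose that $H_1$ has an eigenvalue $s$ with $\RE s\ge0$, for a sequence of values $\epsilon\to0$. Along a chain, an eigenvector satisfies $(1+s)x_i=\bar C_{\tau(i)}x_j$, where $i$ listens to $j$. Its hub component $y$ is therefore nonzero, and we take $\|y\|=1$. The equation of the hub reads
\begin{equation}\label{eq:hub}
(sI-\bar A_1)y=\epsilon\bar C_1(G(s)-I)y,
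\end{equation}
where $G(s)=\sum_cp_c(1+s)^{-\nu_c}\Phi_c$ is bounded for $\RE s\ge0$. Along a subsequence, $(s,y)$ converges to an eigenpair $(s_0,y_0)$ of $\bar A_1$ with $\RE s_0\ge0$. Hence $s_0=0$ and $\Pi y_0=y_0$. Multiplying \eqref{eq:hub} by $\Pi$, and using $\Pi\bar A_1=0$, gives
\[
(1+s/\epsilon)\Pi y=\Pi G(s)y.
\]
The left side has norm at least $\|\Pi y\|$, which tends to one. The norm of the right side tends to $\|\Pi M\Pi y_0\|<1$. This is a contradiction, so $\alpha(H_1)<0$ for small $\epsilon$. Lemma~\ref{lem:red} gives (ii). \hfill$\square$

\section{Networks of Individuals with Model 2}\label{sec:m2}
The network just constructed is slow, and it relies on a convergent introspective process at the hub. Removing both limitations requires cancellation at all frequencies at once, on a graph that has no slow modes of its own.

\subsection{Analysis of Model 2}
For matrices $B=(B_1,\dots,B_m)$, let $\mathcal S_t(B)$ be the set of products
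\[
e^{t_1B_{q_1}}\cdots e^{t_\nu B_{q_\nu}},\qquad t_j\ge0,\quad\sum_jt_j=t.
\]
We first show that the cancelling products can be given the same total duration.

\begin{lemma}\label{lem:time}
If block $k$ is not 2-ordered, then $0\in\conv\mathcal S_T(A^{(k)})$ for some $T>0$.
\end{lemma}
\prf Put $B_q=A_q^{(k)}-(\tr A_1^{(k)}/d_k)I$ and $\mathcal S_t=\mathcal S_t(B)$. The shift multiplies all products of duration $T$ by one nonzero scalar, so it suffices to show that $0\in\conv\mathcal S_T$. The monoid $\bigcup_{t\ge0}\mathcal S_t$ is irreducible and has no invariant cone. By Lemma~\ref{lem:cone},
\begin{equation}\label{eq:zero}
0=\sum_cp_c\Phi_c,\qquad p_c>0,\quad\Phi_c\in\mathcal S_{t_c}.
\end{equation}

Let $\mathcal B$ be the real algebra generated by $I$ and the $B_q$, and let $V_t\subset\mathcal B$ be the real span of $\mathcal S_t$. The dimension of $V_t$ is nondecreasing, so it is constant from some $T_0>0$ onwards. Write $V=V_{T_0}$. We claim that $V=\mathcal B$.

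Comparing dimensions gives $\Phi V=V_{T_0+t}=V\Phi$ for all $\Phi\in\mathcal S_t$. Consider the real algebra $\mathcal B_0=\{X\in\mathcal B:XV\subset V\}$. For $\Phi,\Psi\in\mathcal S_t$ and $X\in\mathcal B_0$, it contains $\Phi^{-1}\Psi$ and $\Phi^{-1}X\Phi$. Differentiating at $t=0$ gives
\[
B_q-B_1\in\mathcal B_0,\qquad[B_1,\mathcal B_0]\subset\mathcal B_0.
\]
So the real Lie algebra $\mathfrak g$ generated by the $B_q$ lies in $\mathbb RB_1+\mathcal B_0$, and $[\mathfrak g,\mathfrak g]\subset\mathcal B_0$.

If $E$ is a minimal nonzero real subspace invariant under $\mathfrak g$, then so is $\jmath E$, and $E+\jmath E=\mathbb C^{d_k}$ by irreducibility. Hence $\mathfrak g$ acts completely reducibly. Its centre consists of scalar matrices by Schur's lemma. Since $B_1$ and all commutators have trace zero, Theorem~\ref{thm:facts}(c) gives $B_1\in[\mathfrak g,\mathfrak g]$. Thus every $B_q$ lies in $\mathcal B_0$, and $\mathcal B_0=\mathcal B$. Now $V$ is a left ideal of $\mathcal B$ that contains the unit $e^{T_0B_1}$, which proves the claim.

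Let $\mathcal K_t$ be the set of positive multiples of elements of $\conv\mathcal S_t$. It is closed under sums, and $\mathcal K_t\mathcal K_{t'}\subset\mathcal K_{t+t'}$. By the claim, $\mathcal K_{T_0}$ has an interior point $X$ relative to $\mathcal B$. For some $\eta>0$ and all $t\in[0,\eta]$ we have $e^{-tB_1}X\in\mathcal K_{T_0}$, and so $X\in\mathcal K_{T_0+t}$. Hence $X^\nu\in\mathcal K_t$ for every $t\in[\nu T_0,\nu(T_0+\eta)]$. Choose $\nu\ge1$ with $\nu\eta\ge\max_ct_c$, and let $T=\nu(T_0+\eta)$. Then $X^\nu\Phi_c\in\mathcal K_T$ for every $c$. Multiplying \eqref{eq:zero} by $X^\nu$ gives $0\in\mathcal K_T$. \hfill$\square$

We next convert an average of products into a fixed network.

\begin{lemma}\label{lem:real}
Let $\sigma,T>0$ and $M\in\conv\mathcal S_T(\bar A)$ satisfy $\|M\|<e^{-\sigma T}$. Then there is a network on a de Bruijn graph, with gain $\ell>\sigma$, for which $\alpha(H_2)<-\sigma$.
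\end{lemma}
\prf After a small perturbation, we may assume that $M=P^{-1}\sum_{c=1}^P\Phi_c$, where each $\Phi_c\in\mathcal S_T(\bar A)$ uses every type for a positive time. Put $\bar a=\max_q\|\bar A_q\|$.

\textit{Step 1: Discretisation.} For a large integer $N$, let $\ell=N/T>\sigma+\bar a$, and define
\[
R_q(s)=\ell\big((s+\ell)I-\bar A_q\big)^{-1},\qquad\RE s\ge-\sigma.
\]
In $\Phi_c$, replace each factor $e^{t_j\bar A_{q_j}}$ by $R_{q_j}(s)^{N_j}$, with integers $N_j\ge0$ such that $\sum_jN_j=N$ and $N_j/N\to t_j/T$. The result is a product of $N$ factors, whose types form a word $\mathsf u_c$. For large $N$ this word contains every type. Let $G_N(s)$ be the average of these $P$ products. We claim that
\begin{equation}\label{eq:GN}
\limsup_{N\to\infty}\ \sup_{\RE s\ge-\sigma}\|G_N(s)\|\le e^{\sigma T}\|M\|<1.
\end{equation}
With $h=1/(s+\ell)$ we have $R_q(s)=\ell h(I-h\bar A_q)^{-1}$. Thus $G_N=(\ell h)^N\tilde G_N$, where
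\begin{align*}
|\ell h|^N&\le(1-\sigma/\ell)^{-N}\to e^{\sigma T},\\
\|\tilde G_N\|&\le(1-\bar a/(\ell-\sigma))^{-N}\to e^{\bar aT}.
\end{align*}
Take any points $s_N$ in the half-plane. Along a subsequence on which $s_N/\ell\to0$, we have $Nh\to T$ and hence $\tilde G_N\to M$. Along a subsequence on which $|s_N/\ell|\ge\eta>0$, we have $|\ell h|^{-2}\ge1-2\sigma/\ell+\eta^2$ and hence $G_N\to0$. This proves \eqref{eq:GN}.

We now fix $N$, and constants $0<\theta<1\le\Lambda$ such that
\begin{equation}\label{eq:bounds}
\|G_N(s)\|\le\theta^N,\quad\|R_q(s)\|\le\Lambda\quad\text{for }\RE s\ge-\sigma.
\end{equation}

\textit{Step 2: Placement of the types.} Let $D\ge N$ and $Q\ge2$ be integers, to be chosen in Step 3, and let $\Sigma=\{1,\dots,Q\}\times\{1,\dots,P\}$. We call the two components of a symbol its \emph{rank} and its \emph{choice}. Consider a sequence of symbols indexed by $\mathbb Z$. A position is a \emph{cut} if its rank is maximal, ties allowed, in some window of $D$ consecutive positions containing it. Every such window contains a cut.

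For consecutive cuts $b_0<b_1$, fill $[b_0,b_1)$ from the left with as many intervals of length $N$ as fit, and call these \emph{tiles}. If the first position of a tile has choice $c$, the positions of the tile receive the types in $\mathsf u_c$. The remaining positions of $[b_0,b_1)$, fewer than $N$, receive type 1.

The type of position $b$ is a fixed function of the symbols in $[b-2D,b+2D]$. We use this function as the type map $\tau$ on the de Bruijn graph with node set $\Sigma^{4D+1}$ and gain $\ell$. Every type occurs: if the rank is 2 at the multiples of $D$ and 1 elsewhere, the cuts are $D\ge N$ apart, so there are tiles.

\textit{Step 3: Cuts are rare.} Let the symbols be independent and uniform, and put $\mu=(\Lambda/\theta)^N$. In an interval of $D$ positions, call a position a left record if no earlier position of the interval has a larger rank. Define right records symmetrically, and let $Y$ be the number of left records plus the number of right records. A window meets the interval in an initial or a final segment. Hence every cut in the interval is a record, and there are at most $Y$ of them.

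Given that there are no ties, the order of the ranks is a uniform permutation. The events that the $j$th position is a left record are then independent, with probabilities $1/j$. The Cauchy--Schwarz inequality gives
\[
\mathbb E[\mu^Y\mid\text{no ties}]\le\prod_{j=1}^D\Big(1+\frac{\mu^2-1}{j}\Big)\le(eD)^{\mu^2}.
\]
This bound is polynomial in $D$. For fixed $D$, the variable $Y$ is bounded and the probability of a tie tends to zero as $Q\to\infty$. So we can choose first $D$ and then $Q$ such that
\begin{equation}\label{eq:rare}
\theta^D\,\mathbb E\mu^Y<1.
\end{equation}

\textit{Step 4: The spectrum.} Suppose that $H_2x=sx$ with $\RE s\ge-\sigma$. Equivalently, $x_i=R_{\tau(i)}(s)\sum_jw_{ij}x_j$ for all $i$. Let $X_b$ be the node formed by the random symbols in $[b-2D,b+2D]$. Then $(X_b)$ is a Markov chain with transition matrix $W$ and uniform marginals. For $t=\nu D$ with $\nu\ge6$, iteration gives
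\begin{equation}\label{eq:iter}
x_{X_0}=\mathbb E\big[R_{\tau(X_0)}(s)\cdots R_{\tau(X_{t-1})}(s)\,x_{X_t}\mid X_0\big].
\end{equation}
Condition further on all ranks, and on the choices outside $J=(2D,t-2D)$. This fixes $X_0$, $X_t$ and the tiles. The tiles that start in $J$ lie in $[0,t)$ and carry independent uniform words. The types of all other positions are fixed. The conditional mean of the matrix product in \eqref{eq:iter} is thus a product with one factor $G_N(s)$ for each tile starting in $J$, and one factor $R_q(s)$ for each other position of $[0,t)$.

Let $\Delta$ be the number of these other positions. Such a position either lies outside $(3D,t-2D)$, or is among the fewer than $N$ untiled positions that follow some cut in $[0,t)$. So
\[
\Delta\le6D+N(Y_1+\dots+Y_\nu),
\]
where the $Y_g$ are the independent record counts of the intervals $[(g-1)D,gD)$. By \eqref{eq:bounds}, the conditional mean has norm at most $\theta^{t-\Delta}\Lambda^\Delta$. Taking norms and expectations in \eqref{eq:iter} yields
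\[
\frac1n\sum_i\|x_i\|\le(\Lambda/\theta)^{6D}\big(\theta^D\,\mathbb E\mu^Y\big)^\nu\max_i\|x_i\|.
\]
Letting $\nu\to\infty$ and using \eqref{eq:rare}, we obtain $x=0$. \hfill$\square$

We can now state the main result. The lower Lyapunov exponent of the ordered part is
\begin{equation}\label{eq:lam}
\check\lambda=\inf_{t>0}\ \inf_{\Phi\in\mathcal S_t(A^+)}\frac1t\log\|\Phi\|,
\end{equation}
with $\check\lambda=-\infty$ if no block is 2-ordered. Otherwise $\check\lambda$ is finite, since $\|\Phi^{-1}\|\le\exp(t\max_q\|A_q^+\|)$.

\begin{theorem}\label{thm:m2}
Let $C_1,\dots,C_m$ be arbitrary real matrices, not all equal to $I$, and consider Model 2.
\begin{enumerate}
\item[(a)] No network reaches a consensus at a rate $\sigma>-\check\lambda$.
\item[(b)] If $0<\sigma<-\check\lambda$, some network on a de Bruijn graph reaches a consensus at rate $\sigma$.
\end{enumerate}
In particular, some network reaches a consensus if and only if every nonempty closed convex set invariant under all $e^{tA_q^+}$, $t\ge0$, contains the origin. Every rate is achievable if and only if no block is 2-ordered.
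\end{theorem}
\prf Write $\mathcal S_t=\mathcal S_t(\bar A)$.

(a) By the Lie product formula,
\[
e^{tH_2}=\lim_{\nu\to\infty}\Big((e^{-tL/\nu}\otimes I)\diag[e^{t\bar A_{\tau(i)}/\nu}]\Big)^\nu.
\]
Since $e^{-tL/\nu}$ is row-stochastic, each block row sum $M(t)$ of $e^{tH_2}$ lies in the closure of $\conv\mathcal S_t$. The direct sum of the matrices $e^{-\jmath\omega_kt}M(t)^{(k)}$ over the 2-ordered blocks therefore lies in the closure of $\conv\mathcal S_t(A^+)$. Now \eqref{eq:pos} and \eqref{eq:lam} give $\|M(t)\|\ge c_0e^{\check\lambda t}$, and Lemma~\ref{lem:red} gives (a).

(b) By \eqref{eq:lam}, there are $t>0$ and $\Phi\in\mathcal S_t$ with $\|\Phi^{(k)}\|<e^{-\sigma t}$ for every 2-ordered block $k$. For each other block $k$, Lemma~\ref{lem:time} gives $Z_k\in\conv\mathcal S_{T_k}$ with $Z_k^{(k)}=0$. Their product $Z$ lies in $\conv\mathcal S_{T'}$, where $T'=\sum_kT_k$, and it vanishes on all of these blocks. For large $\nu$ we obtain
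\[
Z\Phi^\nu\in\conv\mathcal S_{T'+\nu t},\qquad\rho(Z\Phi^\nu)<e^{-\sigma(T'+\nu t)}.
\]
By Gelfand's formula, a power of $Z\Phi^\nu$ satisfies the hypothesis of Lemma~\ref{lem:real}. The resulting network has $\alpha(H_2)<-\sigma$, and $n-1$ Laplacian eigenvalues equal to $\ell>\sigma$. Lemma~\ref{lem:red} gives (b).

Thus a consensus is achievable if and only if $\check\lambda<0$, that is, if and only if some element of $\bigcup_t\mathcal S_t(A^+)$ has spectral radius below one. Lemma~\ref{lem:pos} converts this into the stated condition. The last assertion holds because $\check\lambda=-\infty$ exactly when no block is 2-ordered. \hfill$\square$

The proportions of the types play no role.

\begin{corollary}
Let $0<\sigma<-\check\lambda$. There is $n_0$ such that every population with at least $n_0$ individuals of each type reaches a consensus at rate $\sigma$ under Model 2, for some choice of positive weights on the complete directed graph.
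\end{corollary}
\prf Let $n_0$ be the size of the network in Theorem~\ref{thm:m2}(b), and build it from part of the population. Let each remaining individual listen to one of its nodes with weight $\ell>\sigma+\bar a$. The strict inequalities in Lemma~\ref{lem:red} still hold, and they persist when all weights are increased slightly. \hfill$\square$

\begin{remark}
Part (a) also holds for bounded, piecewise constant, time-varying weights that are prescribed in advance. A common limit $x^*$ still lies in $\mathcal F$, because $\dot x_i\to A_{\tau(i)}x^*$, and the product formula applies on each interval of constancy. So such weights cannot improve on the supremum attained by fixed de Bruijn graphs.
\end{remark}

\subsection{Reciprocal Networks}
If $\mathcal F\ne\{0\}$, no reciprocal network reaches a consensus at a rate $\sigma>2\bar a$. Indeed, the dynamics on $\mathcal F^n$ would force every nonzero eigenvalue of $L$ to be at least $\sigma$. After a diagonal similarity, $H_2$ is a symmetric matrix plus a perturbation of norm at most $\bar a$. The Bauer--Fike theorem and continuity would then leave an eigenvalue of $H_2$ in the disc $|s|\le\bar a$, contradicting Lemma~\ref{lem:red}.

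Nevertheless, reciprocal and even undirected networks can overcome any degree of oscillatory instability. Consider two types with
\begin{equation}\label{eq:osc}
A_{1,2}=\begin{bmatrix}\beta&-(\omega\pm\delta)\\\omega\pm\delta&\beta\end{bmatrix},\qquad\delta>0.
\end{equation}
Here $\mathcal F=\{0\}$. For $\beta>0$, every average of $A_1,A_2$, and every schedule that switches between them, is unstable.

\begin{theorem}\label{thm:rec}
For the types \eqref{eq:osc}, let $\alpha_n$ be the infimum of $\alpha(H_2)$ over reciprocal networks with at most $n$ individuals. As $n\to\infty$,
\[
\Big(\frac1\pi-o(1)\Big)\delta\log n\le\beta-\alpha_n\le\Big(\frac2\pi+o(1)\Big)\delta\log n.
\]
Over connected undirected networks of all sizes, the infimum of $\alpha(H_2)$ is $-\infty$.
\end{theorem}
\prf Identify $\mathbb R^2$ with $\mathbb C$, and rescale time so that $\delta=1$. Then $\alpha(H_2)=\beta+\alpha(H)$, where $H=-L+\jmath\Omega$ and $\Omega$ is diagonal with entries $\pm1$.

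\textit{Upper bound.} By the product formula, $(e^{tH})_{ii}$ is a limit of nonnegative combinations of numbers $e^{\jmath\varphi}$, $|\varphi|\le t$, with total weight $(e^{-tL})_{ii}$. The spectrum of $L$ is real and contains zero. So for $0<t<\pi/2$,
\[
ne^{t\alpha(H)}\ge\RE\tr e^{tH}\ge\cos t\,\tr e^{-tL}\ge\cos t.
\]
Taking $t$ close to $\pi/2$ gives the bound.

\textit{Lower bound.} For an integer $K\ge3$, let
\[
v(\varphi)=\sum_{k=1}^Kc_ke^{\jmath k\varphi},\qquad c_k=\frac2\pi\Big(\frac1k-\frac1K\Big).
\]
The function $\IM v$ is a Fej\'er mean of $1-\varphi/\pi$ on $(0,2\pi)$, so $|\IM v|<1$. Also $\frac2\pi(\log K-1)\le\sum_kc_k\le\log K$.

Put $U=K\lceil\sqrt{\log K}\rceil$ and $N=3U(K+1)$. Let $L_0$ be the Laplacian of the undirected ring $\mathbb Z_N$ with weights $N^2/K^2$, and let $E=-L_0+\diag[v(2\pi i/N)]$. The Fourier vectors $f_u=(e^{2\pi\jmath ui/N})_i$ satisfy
\[
Ef_u=-\phi(u)f_u+\sum_kc_kf_{u+k},
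\]
where $\phi(u)=4(N/K)^2\sin^2(\pi u/N)$. For $|u|\le N/2$ we have $16u^2/K^2\le\phi(u)\le4\pi^2u^2/K^2$.

Define $g>0$ on $\mathbb Z_N$ by requiring $g(u+1)/g(u)=e^{-1}$ for the $3U$ values $-U\le u<2U$, and $g(u+1)/g(u)=e^{1/K}$ for the other $3UK$ values. These ratios have product one, so $g$ exists. If $|u|\le U$, then $\sum_kc_kg(u+k)\le g(u)\sum_ke^{-k}\le g(u)$. For the other $u$, this sum is at most $e\log K\cdot g(u)\le\phi(u)g(u)$. Ger\v{s}gorin's theorem, in the Fourier basis scaled by $g$, gives $\alpha(E)\le1$.

The symmetric matrix $S=-L_0+\diag[\RE v(2\pi i/N)]$ has a positive eigenvector $h$ for its largest eigenvalue $\gamma$. The Rayleigh quotient of $f_1+\dots+f_K$ gives
\[
\gamma\ge\sum_kc_k\Big(1-\frac kK\Big)-4\pi^2\ge\frac2\pi\log K-42.
\]
Now $L'=\gamma I-\diag[h_i]^{-1}S\diag[h_i]$ is the Laplacian of a connected reciprocal graph, with weights $a'_{ij}$ say, and $\pi_i=h_i^2$. With $\eta_i=\IM v(2\pi i/N)$, the matrix $H'=-L'+\jmath\diag[\eta_i]$ is similar to $E-\gamma I$. Hence
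\[
\alpha(H')\le43-\frac2\pi\log K.
\]

To use only the frequencies $\pm1$, replace node $i$ by two individuals $(i,+)$ and $(i,-)$, and put $p_{i\pm}=(1\pm\eta_i)/2>0$. Both listen to $(j,\pm)$ with weight $a'_{ij}p_{j\pm}$ for $j\ne i$, and $(i,\mp)$ listens to $(i,\pm)$ with weight $\Gamma p_{i\pm}$. This graph is reciprocal, with the numbers $\pi_ip_{i\pm}$. In the coordinates $p_{i+}x_{i+}+p_{i-}x_{i-}$ and $x_{i+}-x_{i-}$,
\[
H=\begin{bmatrix}H'&*\\ *&*-\Gamma I\end{bmatrix},
\]
where the starred blocks do not depend on $\Gamma$. So $\alpha(H)\to\alpha(H')$ as $\Gamma\to\infty$. There are $2N=O(K^2\sqrt{\log K})$ individuals, and the lower bound follows.

\textit{Undirected networks.} Take one of these reciprocal networks. Perturb its numbers $\pi_i$ slightly to rationals, keeping the products $\pi_ia_{ij}$ fixed, and then multiply the $\pi_i$ by a common denominator. Replace individual $i$ by $\pi_i$ copies. Join each copy of $i$ to each copy of $j\ne i$ with weight $a_{ij}/\pi_j=a_{ji}/\pi_i$, and join the copies of $i$ to each other with weight $\Gamma'$. Vectors that are constant on each group of copies follow the reciprocal dynamics. Vectors with zero sum on each group decay at rate at least $\Gamma'$. Thus $\alpha(H)$ is unchanged by the copying when $\Gamma'$ is large. \hfill$\square$

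\subsection{Discussions on Model 1 and Model 2}
With a common logic matrix, Model 2 reaches a consensus more readily than Model 1 \cite{ye}. For the design problem the order is reversed.

\begin{corollary}\label{cor:cmp}
Suppose that $e^{tA_1}$ converges. If some network reaches a consensus under Model 2, then some network with $l_{ii}\le1$ does so under Model 1.
\end{corollary}
\prf We have $e^{t\bar A_q}=e^{-t}\sum_\nu t^\nu\bar C_q^\nu/\nu!$. So the block row sums of $e^{tH_2}$, which tend to zero, lie in the closed convex hull of the products of the $\bar C_q$. By \eqref{eq:pos}, condition (iii) of Theorem~\ref{thm:m1} holds. \hfill$\square$

The converse fails, as the next section shows. In both models the mechanism is that an opinion reaches an individual along several paths, having been processed by different belief systems on the way. Unless these belief systems respect a common ordering, the paths can be arranged so that the inconsistent parts of the opinion cancel.

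The networks in the proofs are large, and the rates are asymptotic. We give no bound on the transients or on the sensitivity to perturbations, and we do not claim that the conditions can be checked efficiently. For a known common cone, methods for estimating $\check\lambda$ are given in \cite{glp}.

\section{Examples}\label{sec:ex}
\textit{A small difference in speed.} The simulations of \cite{ye} use
\[
C_1=\begin{bmatrix}1&0&0\\-0.1&0.2&0.7\\0.1&-0.8&0.1\end{bmatrix}.
\]
For this type alone, $\mathcal F$ is a line and the blocks are the scalars $\lambda\approx-0.85+0.75\jmath$ and $\bar\lambda$. Both are 2-ordered, so the best rate in Model 2 is $0.85$. Add a second type with $A_2=(1+\epsilon)A_1$, where $\epsilon>0$. The space $\mathcal F$ is unchanged. However, $A_2^{(k)}-\jmath\omega_k$ now has imaginary part $\pm\epsilon\,\IM\lambda\ne0$, so its flow preserves no cone. By Theorem~\ref{thm:m2}, every rate is achievable.

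\textit{Competing interdependences.} The matrices
\[
C_{1,2}=\begin{bmatrix}1&0\\\pm0.5&0.5\end{bmatrix}
\]
appear in \cite{yehet}. Here $\mathcal F=\{0\}$, and the first topic gives a scalar block with $C_1^{(k)}=C_2^{(k)}=1$. No network reaches a consensus under Model 2, or under Model 1 with $l_{ii}\le1$. Heterogeneity therefore prevents consensus in continuous time as well.

\textit{An irreducible obstruction.} Let
\[
C_1=\begin{bmatrix}1/2&1\\1/4&1/2\end{bmatrix},\qquad C_2=C_1^\top.
\]
Both are projections, and they have no common eigenvector. They preserve the nonnegative quadrant, and also its closed convex subset on which $x^1x^2\ge1$. So do the flows $e^{tA_q}$. The conclusion is the same as in the previous example.

Now pass to $C_q'=I+3A_q$. For Model 2 this only rescales time. The matrices $2^{-\nu}(C_q')^\nu$ accumulate at both of $\pm(I-C_q)$, so a cone invariant under $C_q'$ lies in the range of $C_q$. These two ranges meet only at zero. The block is therefore no longer 1-ordered, and Model 1 can reach a consensus while Model 2 cannot.

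\textit{Consensus without a stable average.} Let $C_q=\mathbf e_q\mathbf e_q^\top G$ for $q=1,2,3$, where the $\mathbf e_q$ are the coordinate vectors and
\[
G=\begin{bmatrix}1&1/2&2\\2&1&1/2\\1/2&2&1\end{bmatrix}.
\]
Each $C_q$ is a projection, so $e^{tA_q}\to C_q$, and $\mathcal F=\{0\}$. Since $\rho(C_1C_2C_3)=1/8$, both models can reach a consensus. Yet no average of the $A_q$ is Hurwitz. For positive weights $p_q$ with sum one, let $y$ be the Perron vector of $G\diag[p_q]$. Then
\[
\rho\Big(\sum_qp_qC_q\Big)=\sum_{q,q'}p_qp_{q'}g_{qq'}\frac{y_{q'}}{y_q}\ge1,
\]
because $g_{qq'}g_{q'q}=1$. This spectral radius is an eigenvalue, and weights that may vanish are covered by continuity.

\section{Conclusions}\label{sec:con}
For Model 2 without stubbornness, we have determined which finite sets of logic matrices admit a network that reaches a consensus, and the supremum of the rates at which it can do so. Only the blocks that preserve a common cone limit what a network can achieve. A corresponding existence criterion was obtained for Model 1 when $l_{ii}\le1$ and one introspective process converges. For two oscillatory types, reciprocal networks were shown to gain a decay rate of order $\log n$. It remains open to treat Model 1 with unrestricted weights, to find an exact criterion for undirected networks or for a prescribed graph, and to determine the smallest network that achieves a given rate.

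\end{document}
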